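# Sharp dimension-free complexity exponents for Taylor methods of every degree on infinitely smooth monotone generalized equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $0\in f(x)+G(x)$ in a Euclidean space, where $f$ is monotone on the whole space and $G$ is a known maximal monotone map. A method of degree $q$ evaluates $f,\nabla f,\dots,\nabla^qf$, and only these evaluations are counted. Suppose that $f$ is infinitely differentiable, with given bounds on its derivatives and on the distance to a solution. We prove that the worst-case number of evaluations needed for residual $\varepsilon$, over all dimensions, is $\varepsilon^{-1/\gamma_q+o(1)}$, where $\gamma_1=4$ and $\gamma_q=3\lceil q/2\rceil+2$ for $q\ge2$. From degree two on, these are the exponents of convex minimization, although no symmetry of the derivatives is assumed. The second derivative is the only derivative of even order that improves the exponent. The upper bounds are deterministic and follow from an estimate for $\omega$-conditioned derivatives. The lower bounds hold for randomized methods and polynomial maps.

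**AMS (MOS) Subject Classification Codes:** 47H05, 65K15, 90C60, 49J53

**Key Words:** Generalized equations, monotone map, Taylor method, $\omega$-condition, oracle complexity, lower bound.

## 1. Introduction

Generalized equations give a common form to optimality conditions, complementarity problems and equilibrium models. In what follows, $X$ is a Euclidean space of arbitrary finite dimension, $\mathbb B_r(x)$ is the closed ball with center $x$ and radius $r$, and $\mathbb B_r=\mathbb B_r(0)$. Given $f:X\to X$ and $G:X\to2^X$, we look for a solution of

$$0\in f(x)+G(x).\tag{1.1}$$

The second-degree Taylor method for this problem is

$$0\in f(x_k)+\nabla f(x_k)(x_{k+1}-x_k)+\tfrac12\nabla^2f(x_k)(x_{k+1}-x_k)^2+G(x_{k+1}).\tag{1.2}$$

Geoffroy, Hilout and Piétrus [6] proved its local cubic convergence under an Aubin property, for Lipschitz $\nabla^2f$. Argyros and Hilout [4] obtained quadratic and superquadratic convergence from conditions of the type

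$$\|\nabla^pf(x)-\nabla^pf(y)\|\le\omega(\|x-y\|)\tag{1.3}$$

with $p=2$. A local order does not tell us whether $\nabla^2f$ is worth evaluating, since two Newton steps already have order four. We study this question globally, for monotone problems and for derivatives of every order.

A *method of degree* $q\ge1$ knows $G$ and the constants in the assumptions. It learns about $f$ through *calls*: a call at any $x\in X$ returns $f(x),\nabla f(x),\dots,\nabla^qf(x)$. All other computation is free. The optimization literature calls this a method of order $q+1$. The goal is an *$\varepsilon$-solution*, that is, a point $x$ with $\operatorname{dist}(0,f(x)+G(x))\le\varepsilon$. We speak of *exponent* $\gamma$ when $\varepsilon^{-1/\gamma+o(1)}$ calls suffice in all dimensions.

For Lipschitz $\nabla^qf$, the optimal exponent is $(3q+2)/2$. This was shown by H. Zhang et al. [17], X. Zhang et al. [18], and Jiang and Yoon [8]. See [10] for saddle problems. Antonakopoulos and Wright [3], and concurrently [15], reached exponent $4$ with $q=1$ when $G=0$ and $\nabla^2f$ is Lipschitz. For sufficiently smooth convex minimization, with the error measured in objective value, the larger exponent $3\lceil q/2\rceil+2$ is attainable; see [2, 9, 12, 19].

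We impose (1.3) on a derivative of high order, which the method does not evaluate. For infinitely smooth monotone problems we find that the optimal exponent is

$$\gamma_1=4,\qquad\gamma_q=3\lceil q/2\rceil+2\quad(q\ge2).\tag{1.4}$$

| degree $q$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| exponent in [3, 8, 17, 18] | 4 | 4 | 11/2 | 7 | 17/2 | 10 |
| optimal exponent for $C^\infty$ maps | 4 | 5 | 8 | 8 | 11 | 11 |

On this class, the information used by (1.2) is strictly stronger than that used by Newton's method. No later derivative of even order improves on the degree before it. There is no conflict with the lower bounds in [8, 10, 17], which allow derivatives of order above $q+1$ to be arbitrarily large.

Most of the work lies in the upper bound for $q\ge2$. We show that a nearly polynomial monotone map, after removal of an affine skew part, is smooth in a norm that it defines itself. We then control iterates in this unknown norm by a polynomial potential. For odd $q$, the increments of the natural potential contain a term of even degree $q+1$ that the calls do not reveal. Lemma 5 provides a coercive potential, on several copies of $X$, in which this term cancels. That construction needs $q\ge3$.

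Several ingredients are borrowed. The outer loop is a variant of the extrapolated anchored iterations of [8, 17, 18], with continuation in a regularization parameter as in [3]. Alternating averaging steps with cuts, inside an iterative refinement, is modeled on $\ell_p$ regression [1]. We also use a quantitative form of an argument of James [7], and the triple-jump coefficients of [16]. The lower bound for $q\ge2$ uses the chain of [5, 11], hidden by Gaussian noise in the spirit of [14].

As an example, let $\mathcal L$ be smooth and convex-concave on the whole space. Its saddle points on a product $A\times B$ of closed convex sets solve (1.1) with $f=(\nabla_x\mathcal L,-\nabla_y\mathcal L)$ and $G=N_A\times N_B$, where $N_A$ is the normal cone. Our results also cover monotone games with any number of players, in which $f$ does not come from a single scalar function.

Section 2 contains the structural lemmas and the assumptions. Section 3 states and proves the complexity bounds.

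## 2. Background material and assumptions

Fix $q\ge1$, put

$$j=2\lceil q/2\rceil+2,$$

and fix an integer $p\ge j-1$. Unless stated otherwise, *constants* $C,c,c_1,\dots$ depend only on $p$ and $q$. We identify a homogeneous polynomial with its symmetric multilinear form, and write $h^k$ for $k$ copies of an argument.

We use the following standard facts about a maximal monotone map $B$ [13, Chapter 12]. The closure of its domain is convex, and the relative interior of this closure lies in the domain. The resolvent $(I+\tau B)^{-1}$ is firmly nonexpansive and continuous in $\tau>0$. As $\tau\to0$, it tends to the projection on that closure. A sum of two maximal monotone maps is maximal if the domain of one meets the interior of the domain of the other.

The first lemma is a rigidity statement of Korn type. A curvature estimate derived from monotonicity also plays a central part in [3].

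**Lemma 1.** *Let $u:\mathbb R^m\to\mathbb R^m$ be a polynomial map that is monotone on $[-1,1]^m$. Suppose that $u(0)=0$, that $\nabla u(0)$ is symmetric, and that $u_i(e_i)\le0$ for every basis vector $e_i$. Then $u=0$.*

*Proof.* The polynomial $t\mapsto u_i(te_i)$ is nondecreasing on $[0,1]$, so it vanishes identically. Thus $\nabla u(0)$ is symmetric and positive semidefinite with zero diagonal, and hence is zero.

The function $\partial_iu_i$ is nonnegative in the open cube and zero on the $i$th axis, so its gradient vanishes there. Consequently $\partial_ku_i$ is constant along that axis, and therefore zero. On the same axis, the positive semidefinite matrix $\nabla u+\nabla u^{\mathsf T}$ has zero $i$th diagonal entry, and so has zero $i$th row. This gives $\partial_iu_k=0$ there. Hence $u$ vanishes on every axis.

The zeros of a continuous monotone map in an open convex set form a convex set. So $u$ vanishes near the origin, and $u=0$. ⊠

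Let $\rho\ge p+1$ be a large constant and let $\Lambda\ge1$. We call a $C^p$ map $g:X\to X$ *normalized* if

- $D_g(x,y):=\langle g(x)-g(y),x-y\rangle\ge\|x-y\|^2$ for all $x,y\in X$;
- $\nabla^{j-2}g$ is $\Lambda$-Lipschitz on $\mathbb B_\rho$;
- $\|\nabla^pg(x)-\nabla^pg(y)\|\le1$ on $\mathbb B_\rho$, and a modulus of continuity of $\nabla^pg$ on this ball is known.

The constants in the lemmas and propositions below do not depend on $\rho$. We take $\rho$ larger than the finitely many radii used in their proofs.

For normalized $g$, let $S$ be the skew part of $\nabla g(0)$, and set

$$\hat g(h)=g(h)-g(0)-Sh,\qquad\Phi(h)=\langle\hat g(h),h\rangle=D_g(h,0),$$

$$\Phi_m(h)=\frac{\langle\nabla^{m-1}\hat g(0)[h^{m-1}],h\rangle}{(m-1)!},\qquad\varphi=\sum_{m=2}^{p+1}\Phi_m.$$

Let $K$ be the convex hull of $\{\pm h:\Phi(h)\le1\}$. Denote by $|\cdot|$ the norm with unit ball $K$, and also the induced norm of multilinear forms. The dual norm is $|\cdot|_*$. These norms are not known to the method.

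**Lemma 2.** *For normalized $g$:*

(a) *$\|h\|\le|h|\le\max\{1,\Phi(h)\}$ for all $h$, and $\Phi(h)\ge1$ if $|h|=1$.*

(b) *$|\Phi_m|\le C$ for all $m$. If $|h|\le a\le\rho$, then $|\hat g(h)|_*$, $\Phi(h)$, $|\nabla\Phi(h)|_*$ and $|\nabla^2\Phi(h)|$ are bounded in terms of $a$ and $p$ only.*

(c) *$\varphi\ge\Phi/2$ on $\mathbb B_1$.*

*Proof.* We have $\Phi(h)\ge\|h\|^2$. Monotonicity gives $\Phi(th)\le t\Phi(h)$ for $0\le t\le1$. These two facts and continuity prove (a).

Take $v_0,\dots,v_p$ with $\Phi(v_i)\le1$, and let $U$ be the matrix with these columns. The map $u(\xi)=U^{\mathsf T}\hat g(U\xi)$ is monotone, $u(0)=0$, $\nabla u(0)$ is symmetric, and $u_i(e_i)\le1$. On $[-1,1]^{p+1}$, it differs by at most a constant from its Taylor polynomial of degree $p$.

These Taylor polynomials are uniformly bounded over all choices of $X$, $g$ and the $v_i$. Otherwise, divide a sequence of the maps $u$ by the norms of their Taylor polynomials and pass to a convergent subsequence. The limit is a nonzero polynomial map that contradicts Lemma 1. Therefore

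$$|\langle\nabla^k\hat g(0)[v_1,\dots,v_k],v_0\rangle|\le C\qquad(k\le p).$$

By multilinearity, this holds for all $v_i\in K$. The Taylor remainder of $\hat g$ and its first two derivatives are bounded on $\mathbb B_a$ in the Euclidean norm, hence also in the norms induced by $K\subset\mathbb B_1$. This proves (b).

Finally, $|\Phi(h)-\varphi(h)|\le\|h\|^{p+1}/p!\le\Phi(h)/2$ on $\mathbb B_1$. ⊠

**Lemma 3.** *For normalized $g$ and $m\ge j$, the Euclidean norm of $\Phi_m$ is at most $C\Lambda$. Moreover, one call at $0$ determines a closed convex set $K_0$ such that $2K\subset K_0\subset\mathbb B_2$ and*

$$|v-v'|\le C\big(1+\Lambda^{1/j}\|v-v'\|\big)\qquad(v,v'\in K_0).\tag{2.1}$$

*Proof.* On $\mathbb B_1$ we have $|\Phi(h)-\sum_{m<j}\Phi_m(h)|\le\Lambda\|h\|^j/6$. Hence $|\sum_{m\ge j}\Phi_m(h)|\le2\Lambda$ there. Extracting coefficients along lines and polarizing gives the first assertion.

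Since $j-3\le q$, one call determines every $\Phi_m$ with $m\le j-2$. Let $\psi$ be the sum of those with even $m$. On $\mathbb B_1$,

$$\Phi(h)\le\Phi(h)+\Phi(-h)\le2\psi(h)+\Lambda\|h\|^j/3.$$

So the known set $E=\{h:\|h\|\le\Lambda^{-1/j},\ \psi(h)\le1/3\}$ lies in $K$. Let $c_1$ bound all the norms $|\nabla\Phi_m(h)|_*$ for $h\in K$, and define

$$K_0=\{v\in\mathbb B_2:\ |\langle\nabla\Phi_m(h),v\rangle|\le2c_1\text{ for all }h\in E,\ m\le j-2\}.$$

This set contains $2K$. For $v,v'\in K_0$, put $s=1/\max\{\Lambda^{1/j}\|v-v'\|,\,3jc_1\}$.

Suppose that $\psi(s(v-v'))>1/3$. Choose $0<s'<s$ such that $h=s'(v-v')$ has $\psi(h)=1/3$. Then $h\in E$, and Euler's identity gives $\psi(h)\le jc_1s'<1/3$, a contradiction. Thus $s(v-v')\in E\subset K$, which is (2.1). ⊠

A *section* generated by a list of vectors is a form obtained from some $\Phi_m$ by fixing all but at most $q$ of its arguments at vectors of the list. We also count $\Phi_{j-2}$ itself as a section.

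**Lemma 4.** *Any section can be computed to any prescribed positive accuracy with at most $C$ calls.*

*Proof.* The form $\Phi_{j-2}$ is known from one call. Every other section is a sum of contractions of tensors $\partial_{y_1}\cdots\partial_{y_a}\nabla^b\hat g(0)$, with $b\le q$ and $a+b\le p$. Approximate such a tensor by a difference formula for $\nabla^b\hat g$ that is exact on polynomials of degree $p-b$. The number of nodes is bounded. The error tends to zero with the mesh, at a rate given by the known modulus of $\nabla^pg$. ⊠

For $\xi=(\xi_1,\dots,\xi_P)\in X^P$ and $\sigma\in\{\pm1\}^P$, write $\xi_\sigma=\sum_a\sigma_a\xi_a$. Let $\mathbb E_\sigma$ be the mean over $\sigma$, and define

$$H(\xi)=\mathbb E_\sigma\Phi_j(\xi_\sigma)+(P-2)\sum_a\Phi_j(\xi_a)-j(j-1)\sum_{a\ne b}\Phi_j[\xi_a^2,\xi_b^{j-2}].$$

**Lemma 5.** *Let $g$ be normalized and $j\ge6$.*

(a) *The polynomial $h\mapsto\sum_bH(\xi_1,\dots,\xi_b+h,\dots,\xi_P)$ has no term of degree $j-2$.*

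(b) *There is a constant $P\ge j$ with the following property. If $\chi\ge0$ and $\Phi_j(v)\ge|v|^j/4-\chi$ for all $v$ among the $\xi_a$ and the $\xi_\sigma$, then $H(\xi)\ge\sum_a|\xi_a|^j-C\chi$.*

*Proof.* For every $h$,

$$\mathbb E_\sigma\Phi_j[\xi_\sigma^2,h^{j-2}]=\sum_a\Phi_j[\xi_a^2,h^{j-2}].\tag{2.2}$$

Let $\Sigma$ be $\binom j2$ times this quantity. In degree $j-2$, the three parts of $H$ contribute $P\Sigma$, $(P-2)\Sigma$ and $-2(P-1)\Sigma$. In the last part, incrementing the squared argument contributes nothing, because $j-2>2$. This proves (a).

Put $\alpha=\sum_a|\xi_a|^j$ and $\beta=\mathbb E_\sigma|\xi_\sigma|^j$. By (2.2), Lemma 2, and the inequalities of Hölder and Young, the last part of $H$ has absolute value at most

$$C\alpha+C\beta^{2/j}P^{2/j}\alpha^{1-2/j}\le\beta/4+C'P^{2/(j-2)}\alpha,$$

with $C'$ independent of $P$. Since $2/(j-2)\le1/2$, we can choose $P$ so that $(P-2)/4-C'P^{2/(j-2)}\ge1$. Then (b) follows. ⊠

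We return to (1.1), with the starting point placed at the origin. Our assumptions, with $V=\mathbb B_{8R}$, are the following.

- $(\mathcal H0)$ The map $f$ is $C^p$ and monotone on $X$, the map $G$ is maximal monotone, and (1.1) has a solution in $\mathbb B_R$.
- $(\mathcal H1)$ On $V$, the map $f$ is $L_0$-Lipschitz and $\nabla^{j-2}f$ is $L$-Lipschitz.
- $(\mathcal H2)$ Condition (1.3) holds on $V$, where $\omega$ is continuous and nondecreasing and $\omega(0)=0$.

## 3. Convergence analysis

Our main results are the following.

**Theorem 6.** *Let $q\ge1$ and $p\ge j-1$, and assume $(\mathcal H0)$–$(\mathcal H2)$. Given $\varepsilon>0$, let $n\ge2$ be an integer such that*

$$\sqrt n\,(Rn^{-3/2})^p\,\omega(Rn^{-3/2})\le\varepsilon.\tag{3.1}$$

*Then a deterministic method of degree $q$ finds an $\varepsilon$-solution of (1.1) with at most*

$$C\left[n+\left(\frac{nLR^{j-1}}{\varepsilon}\right)^{1/\gamma_q}\right]\log^4\left(n+\frac{L_0R}{\varepsilon}\right)\tag{3.2}$$

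*calls.*

**Theorem 7.** *Let $q,N\ge1$ and $L,R>0$. In every sufficiently large dimension, and for every randomized method of degree $q$ making at most $N$ calls, there is a monotone polynomial map $f$ of degree $j-1$ with these properties. It has a zero in $\mathbb B_R$, its derivative $\nabla^{j-2}f$ is $L$-Lipschitz, and $\|\nabla^kf\|\le CLR^{j-1-k}$ on $V$ for $k\ge1$. With probability at least $0.9$, the output $x$ of the method satisfies*

$$\|f(x)\|>cLR^{j-1}N^{-\gamma_q}.$$

*Here $c,C>0$ depend only on $q$.*

**Corollary 8.** *Fix positive numbers $R,M_1,M_2,\dots$. Consider, in all dimensions, the problems satisfying $(\mathcal H0)$ with $f\in C^\infty$ and $\|\nabla^kf\|\le M_k$ on $V$ for every $k\ge1$. The optimal worst-case number of calls of degree $q$ is $\varepsilon^{-1/\gamma_q+o(1)}$ as $\varepsilon\to0$. This holds for deterministic methods, and for randomized methods with success probability at least $1/2$.*

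Theorem 6 rests on three propositions about a normalized map $g$. The first solves a known monotone problem, in an averaged sense, while staying bounded in the unknown norm.

**Proposition 9.** *There is a constant $M\ge1$ with the following property. Let $B$ be a known maximal monotone map whose domain meets $K$. With $C\Lambda^{1/\gamma_q}$ calls, one can find points $z_k$, elements $b_k\in B(z_k)$ and weights $\tau_k>0$ such that $t:=\sum\tau_k\le1$, $|\sum\tau_kz_k|\le M$, and*

$$\sum_k\tau_k\langle b_k,z_k-u\rangle\le2t-1\qquad(u\in K\cap\operatorname{dom}B).\tag{3.3}$$

**Proposition 10.** *Let $\beta,\delta>0$, and let $v$ be a known vector with $|v|_*\le\beta$. With $C(\beta,\delta)\Lambda^{1/\gamma_q}$ calls, one can find a finitely supported probability $\pi$ on $2MK$ such that*

$$\sum_y\pi_y\langle\hat g(y)-v,y-u\rangle\le2\delta\qquad(u\in K).\tag{3.4}$$

**Proposition 11.** *Let $G$ be a known maximal monotone map. Suppose that $0\in g(x^*)+G(x^*)$ and $D_g(0,x^*)\le1$. With $C\Lambda^{1/\gamma_q}$ calls, one can find $y$ such that $D_g(y,x^*)\le1/4$.*

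**Proof of Proposition 9.** Put $\ell=2$ if $q=1$ and $\ell=j$ otherwise, so that $\gamma_q=j(3/2-1/\ell)$. With a large constant $N_0$, set

$$N=\max\{N_0,\lceil\Lambda^{1/\gamma_q}\rceil\},\qquad r=N^{-1/2},\qquad Z=N^{1-1/\ell}.$$

Then $\Lambda^{1/j}r\le Z$. A constant $t_0\in(0,1/4]$ will be chosen last, and the constants introduced before that choice do not depend on it. Let $\mathcal D$ be the closure of $\operatorname{dom}B$. By the *odd case* we mean that $q$ is odd and $q\ge3$, so that $j=q+3$.

The procedure maintains a point $w\in\mathcal D\cap K_0$, initially the projection of $0$ on this set. It also maintains *state vectors*, initially zero. These are $x_1,x_2,x_3$ and, in the odd case, $\xi_{i,a}$ for $1\le i\le3$ and $1\le a\le P$, with $P$ from Lemma 5. We will prove by induction that

$$|x_i|\le1,\qquad|\xi_{i,a}|\le1,\qquad\|\xi_{i,a}\|\le1/N.\tag{3.5}$$

*Step 1: one iteration.*

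**(i)** Evaluate $\hat g$ at $h=w/Z$. Suppose that $\Phi(h)>1$. For $v\in K$, monotonicity and Lemma 2 give

$$\langle\hat g(h),v\rangle\le\Phi(h)+\langle\hat g(v),v-h\rangle\le c_2\Phi(h).$$

Thus $e=\hat g(h)/\Phi(h)$ satisfies $|e|_*\le c_2$ and $\langle e,w\rangle=Z$. Replace $w$ by its projection $w^+$ on $\mathcal D\cap K_0\cap\{\langle e,\cdot\rangle\le c_2\}$, and end the iteration. By (2.1),

$$Z-c_2\le C(1+\Lambda^{1/j}\|w-w^+\|).$$

For large $N_0$, this implies $\|w-w^+\|\ge r/C$.

**(ii)** Otherwise $|w|\le Z$. By (2.1), every $v$ in the known set $\mathcal K=K_0\cap\mathbb B_{3r}(w)$ satisfies $|v|\le CZ\le N$.

For every section $T$ generated by the state vectors and having $k\ge1$ free arguments, compute a form $\tilde T$ with Euclidean error at most $1$. By (3.5) and Lemma 2, $|\tilde T|\le c_3$. Let $\mathcal C_1$ be the set of $z\in K_0$ satisfying, for all these forms,

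$$|\tilde T[z,v_2,\dots,v_k]|\le2c_3N^{k-1}\qquad(v_2,\dots,v_k\in\mathcal K).\tag{3.6}$$

This is a known closed convex set containing $2K$. Let $w'$ be the projection of $w$ on $\mathcal D\cap\mathcal C_1$. If $\|w'-w\|>r$, replace $w$ by $w'$ and end the iteration.

**(iii)** Now $|w'/N|\le1$. Add $w'/N$ to the list of generators and impose (3.6) for the new sections as well. This gives a closed convex set $\mathcal C_2$ with $2K\subset\mathcal C_2\subset\mathcal C_1$. Let $w''$ be the projection of $w'$ on $\mathcal D\cap\mathcal C_2$. If $\|w''-w'\|>r$, replace $w$ by $w''$ and end the iteration.

**(iv)** The map $B+N_{\mathcal C_2}$ is maximal monotone, and the closure of its domain is $\mathcal D\cap\mathcal C_2$. Hence

$$z(\tau)=(I+\tau B+N_{\mathcal C_2})^{-1}w''$$

is continuous and tends to $w''$ as $\tau\to0$. Put $\bar\tau=\min\{1/N,1-t\}$, where $t$ is the total weight recorded so far. If $\|z(\bar\tau)-w''\|\le r$, take $\tau=\bar\tau$ and call the iteration *full*. Otherwise take $\tau\in(0,\bar\tau)$ with $\|z(\tau)-w''\|=r$.

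Record $\tau$, the point $z=z(\tau)$, and $b\in B(z)$ such that $w''-z-\tau b\in N_{\mathcal C_2}(z)$. Replace $w$ by $z$, and update the state vectors as in Step 3.

*Step 2: termination.* Let $u\in K\cap\operatorname{dom}B$. All the sets used above contain $u$, and every iteration that is not full includes a move of length at least $r/C$. After $\nu$ such iterations, the inequalities for projections and resolvents add up to

$$\tfrac12\|w-u\|^2+\sum_k\tau_k\langle b_k,z_k-u\rangle+\frac{\nu}{c_4N}\le\tfrac12.$$

Stop when $t=1$ or $\nu\ge2c_4N$. In both cases (3.3) holds. There are at most $N+1$ full iterations, and each iteration uses a bounded number of calls by Lemma 4. It remains to define the update and prove (3.5).

*Step 3: the update.* Put

$$\vartheta=t_0\tau,\qquad d=\vartheta z,\qquad d_0=\vartheta w',\qquad h=d-d_0.$$

Both $z$ and $w'$ lie in $\mathcal K\cap\mathcal C_1$, and $\|h\|\le2\vartheta r$. Define

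$$\alpha_1=\alpha_2=(2-2^{1/(j-1)})^{-1},\qquad\alpha_3=1-2\alpha_1.$$

Then $|\alpha_i|\le2$, $\sum\alpha_i=1$ and $\sum\alpha_i^{j-1}=0$. Indices of $\alpha$ are read modulo $3$. A *candidate update* is indexed by $l\in\{1,2,3\}$, $a\in\{1,\dots,P\}$ and $\sigma=\pm1$. For each $i$, it performs

$$x_i\leftarrow x_i+\alpha_{i+l}d,\qquad\xi_{i,a}\leftarrow\xi_{i,a}+\sigma\alpha_{i+l}h.$$

Outside the odd case, only $l$ and the first assignment are present. Whichever candidates are chosen,

$$x_1+x_2+x_3=t_0\sum_k\tau_kz_k,\qquad\|x_i\|\le4t_0\le1.\tag{3.7}$$

Outside the odd case, use the potential $W=\sum_i\varphi(x_i)$. In the odd case, choose complex numbers $\theta_1,\dots,\theta_P$ with

$$\frac1P\sum_a\theta_a^2=-\binom{q+1}2^{-1},\qquad\sum_a\theta_a^{2k}=0\quad\Big(2\le k\le\frac{q+1}2\Big).\tag{3.8}$$

They exist because, by Newton's identities, the first $P$ power sums of $P$ complex numbers can be prescribed. Extend $\varphi$ to complex vectors, write $\xi_i=(\xi_{i,a})_a$, and put

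$$W=\sum_{i=1}^3\Big[\eta\operatorname{Re}\varphi\Big(x_i+\sum_a\theta_a\xi_{i,a}\Big)+H(\xi_i)+N^2\sum_a\|\xi_{i,a}\|^2\Big].$$

The constant $\eta\in(0,1]$ is chosen in Step 4.

We claim that the increment of $W$, averaged over the candidates, is at most $C\vartheta$. The Euclidean squares contribute at most $CN^2\|h\|^2\le C\vartheta$. The rest is a linear combination, with bounded coefficients, of boundedly many values of the forms $\Phi_m$. In each value, some number $k\ge1$ of arguments equal $d$ or $d_0$, and the others are state vectors. Call $k$ its *order*. Since $\vartheta N\le1$, the following hold.

- **(A)** Terms with $k\le q$, and terms with $k=m=j-2$, are $O(\vartheta)$ by (3.6). Replacing $\tilde T$ by $T$ costs at most $(2\vartheta)^k$.
- **(B)** Terms of order $q+1$ that contain both $d$ and $d_0$ are $O(\vartheta)$. To see this, write one copy of $d_0$ as $\vartheta N\cdot(w'/N)$ and use $z\in\mathcal C_2$.
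- **(C)** Terms with $k\ge\ell$ are $O((\vartheta Z)^\ell)=O(\vartheta)$ by Lemma 2.
- **(D)** Terms of order $j-1$ cancel on averaging over $l$.

This proves the claim outside the odd case. In the odd case, the order $q+1=j-2$ remains. The terms of this order coming from $H$ cancel on averaging over $a$, by Lemma 5(a).

The terms coming from $\varphi$ are real parts of multiples of $T[(d+\sigma\theta_ah)^{q+1}]$, where $T$ is the derivative of $\varphi$ of order $q+1$ at the current complex argument. By (3.8), the mean of this expression over $a$ and $\sigma$ is

$$T[d^{q+1}]-T[d^{q-1},h^2]=T[d^{q-1},d_0,2d-d_0].$$

This is $O(\vartheta)$ by (B), and the claim is proved.

Using Lemma 4, evaluate $W$ at all candidates to within $\vartheta$, and choose the smallest computed value. The numbers $\vartheta$ have sum at most $t_0$. Hence, if (3.5) held before every update so far,

$$W\le Ct_0.\tag{3.9}$$

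*Step 4: proof of (3.5).* Outside the odd case, (3.7), (3.9) and Lemma 2(c) give $\Phi(x_i)\le1$ for small $t_0$, as required.

Consider the odd case. After the update, all state vectors have $|\cdot|$-norm at most $1+4t_0\le2$. Fix $i$, and follow one of the vectors $v=\xi_{i,a}$ or $v=\sum_a\sigma_a\xi_{i,a}$ through the procedure. We claim that

$$|\Phi_m(v)|\le Ct_0\qquad\text{for every even }m\ne j.\tag{3.10}$$

It suffices to show that each increment is $O(\vartheta)$. For $m\le j-2$, this follows from (A). For $m\ge j+2$, (A) and (C) leave only the orders $k=j-2$ and $k=j-1$. By Lemma 3, (3.5) and $\Lambda\le N^{3j/2-1}$, these terms are bounded by

$$C\Lambda N^{-(m-k)}\|h\|^k\le C\vartheta N^{(j-k)/2-(m-j)}\le C\vartheta.$$

This proves (3.10).

If $v\ne0$, Lemma 2 gives $\varphi(\pm v/|v|)\ge1/2$. Therefore $\sum_{m\text{ even}}\Phi_m(v/|v|)\ge1/2$. By (3.10), we get $\Phi_j(v)\ge|v|^j/4$ whenever $|v|\ge Ct_0^{1/(p+1)}$. For smaller $v$, use $|\Phi_j(v)|\le C|v|^j$. In all cases,

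$$\Phi_j(v)\ge|v|^j/4-Ct_0^{j/(p+1)},$$

so Lemma 5(b) applies. Moreover, by Lemma 2 and (3.7),

$$\operatorname{Re}\varphi\Big(x_i+\sum_a\theta_a\xi_{i,a}\Big)\ge\tfrac12\Phi(x_i)-C\sum_a|\xi_{i,a}|.$$

Combining these estimates with (3.9) and Young's inequality, we obtain

$$\sum_i\Big[\frac\eta2\Phi(x_i)+\frac12\sum_a|\xi_{i,a}|^j+N^2\sum_a\|\xi_{i,a}\|^2\Big]\le C\eta^{j/(j-1)}+Ct_0^{j/(p+1)},$$

with $C$ independent of $\eta$ and $t_0$. Choose $\eta$, and then $t_0$, so that the right side is at most $\eta/2$. This restores (3.5). By (3.7), the proposition holds with $M=3/t_0$. ⊠

**Proof of Proposition 10.** We construct $u_1=0,u_2,\dots$ in $2MK$ until (3.4) is obtained. Given $u_1,\dots,u_i$, let $Y_i$ consist of their convex combinations with coefficients in $Q^{-1}\mathbb Z$, where the integer $Q$ is fixed below. Evaluate $\hat g$ on $Y_i$, and put

$$\ell_y(u)=\langle\hat g(y)-v,u-y\rangle+2\delta,\qquad\Gamma=\max\{0,\max_{y\in Y_i}\ell_y\}.$$

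Apply Proposition 9 to $B=\partial\Gamma/\delta$. Each $\delta b_k$ is the gradient of a convex combination $a_k$ of the functions $0$ and $\ell_y$, with $a_k(z_k)=\Gamma(z_k)$. Thus

$$\sum_k\tau_k\big(\Gamma(z_k)-a_k(u)\big)\le\delta(2t-1)\qquad(u\in K).$$

If $\sum\tau_k\Gamma(z_k)>\delta(2t-1)$, then $\sum\tau_ka_k>0$ on $K$. Normalizing the coefficients of the $\ell_y$ gives (3.4), and we stop.

Otherwise $t\ge1/2$. The point $u_{i+1}=t^{-1}\sum\tau_kz_k$ lies in $2MK$, and $\Gamma(u_{i+1})\le\delta$ by convexity. Hence

$$\langle\hat g(y)-v,y-u_{i+1}\rangle\ge\delta\qquad(y\in Y_i).\tag{3.11}$$

We now bound the length of this sequence. By Lemma 2, there is $\kappa=\kappa(\beta,\delta)>0$ such that $|\hat g(y)-v|_*\le\delta/(3\kappa)$ on $2MK$. Suppose that $J=2^m+1$ points are constructed, and that $Q\ge2MJ/\kappa$. Then $Y_i$ is a $\kappa$-net of $\operatorname{conv}(u_1,\dots,u_i)$ for $|\cdot|$.

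The sets $Y_i$ increase with $i$. So, by (3.11), this convex hull is at distance at least $2\kappa$ from $\operatorname{conv}(u_{i+1},\dots,u_J)$. For each $i<J$, separation gives a vector $\phi_i$ with $|\phi_i|_*\le1$ and a number $\lambda_i\in[-2M,2M]$ such that

$$\langle\phi_i,u_k\rangle-\lambda_i\ge\kappa\quad(k\le i),\qquad\langle\phi_i,u_k\rangle-\lambda_i\le-\kappa\quad(k>i).$$

Bisect the index interval $\{1,\dots,2^m\}$ a total of $m$ times, while moving a point $(s,a)\in X\times\mathbb R$ from the origin. At each stage, let $k$ be the first index of the upper half. Move by $\pm\tau(u_k,1)$, with the sign that makes the first-order change of $\Phi(s)+a^2$ nonpositive. Keep the upper half if the sign is positive, and the lower half otherwise.

While $|s|\le1$ and $\tau\le1$, each move increases $\Phi(s)+a^2$ by at most $c_5\tau^2$, with $c_5\ge1$. Take $\tau=(c_5m)^{-1/2}$. Then $|s|\le1$ and $a^2\le1$ throughout. The surviving index $i$ satisfies

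$$m\tau\kappa\le\langle\phi_i,s\rangle-\lambda_ia\le1+2M.$$

This is impossible if $m>c_5(1+2M)^2/\kappa^2$. Fix such an $m$, and then $Q$. The construction stops after a number of rounds bounded in terms of $\beta$ and $\delta$. ⊠

**Proof of Proposition 11.** We have $x^*\in K$, so $v^*=\hat g(x^*)$ satisfies $|v^*|_*\le c_6$. For the analysis, define

$$\Omega(s)=(c_6+1)\Phi(s)-\langle v^*,s\rangle\ \ge\ |s|-c_6-1.$$

Let $\delta\le1/4$ be a small constant. Starting from $s=0$, we perform steps that preserve $\Omega(s)\le5$. Thus $|s|\le c_6+6$, and the computable vector $v=(c_6+1)\nabla\Phi(s)$ satisfies $|v|_*\le\beta$ for a constant $\beta$.

In one step, apply Proposition 9 to $B=(g(0)+S+G+v)/\delta$, and put $\bar z=\sum\tau_kz_k$. Since $v-v^*\in\delta B(x^*)$, monotonicity and (3.3) give

$$\langle v-v^*,\bar z-tx^*\rangle\le\delta(2t-1).$$

Apply also Proposition 10 to $v$. Put $\bar y=\sum\pi_yy$ and $\bar D=\sum\pi_yD_g(y,x^*)$. Then

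$$\bar D\le2\delta+\langle v-v^*,\bar y-x^*\rangle.$$

Replace $s$ by $s+\alpha(\bar z-t\bar y)$. We have $\nabla\Omega(s)=v-v^*$ and $|\bar z-t\bar y|\le3M$. By Lemma 2, for a small constant $\alpha=\alpha(\delta)\le1/(3M)$, the increment of $\Omega$ is at most

$$\alpha\,(4\delta t-\delta/2-t\bar D).\tag{3.12}$$

Stop as soon as $\alpha\delta\sum t\ge1$, where the sum runs over the steps. This quantity never exceeds $5/4$, so $\Omega\le5$ is preserved. Since $\Omega\ge-c_6-1$, summing (3.12) bounds the number of steps by a constant. It also gives $\alpha\sum t\bar D\le c_6+6$.

Mix the probabilities $\pi$ with weights proportional to $t$. Under the mixture, the mean of $D_g(y,x^*)$ is at most $\sigma^2:=(c_6+6)\delta$. We output the barycenter $y^+$ of the mixture.

For $\sigma\le1/2$, the map $h\mapsto\sigma^{-1}g(x^*+\sigma h)$ is normalized. Its function $\Phi$ takes the value $D_g(y,x^*)/\sigma^2$ at $(y-x^*)/\sigma$. By Lemma 2(a) for this map, the vector $(y^+-x^*)/\sigma$ has length at most $2$ in the associated norm. Lemma 2(b) then gives $D_g(y^+,x^*)\le C\sigma^2$, with $C$ independent of $\delta$. Choose $\delta$ so that this is at most $1/4$. ⊠

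**Proof of Theorem 6.** Write $T=f+G$ and $J_\lambda=(I+T/\lambda)^{-1}$. With a large constant $C_0$, set

$$\lambda_*=\frac{\varepsilon n}{2R},\qquad s_0=\frac{R}{2\rho n^{3/2}},\qquad\Theta=2+\frac{L_0R}\varepsilon,\qquad\zeta=\frac{s_0}{C_0n^2\Theta^2},$$

$$\Lambda=\max\{1,Ls_0^{j-2}/\lambda_*\},\qquad\mathfrak L=\log(n\Theta).$$

To *compute* a point will mean to approximate it within $\zeta$.

*Step 1: two local solvers.* Let $g=f+\mu I-v$ for a known vector $v$, and suppose that the zero $z$ of $g+G$ lies in $\mathbb B_{6R}$.

If $\mu\ge2L_0$, consider the map $x\mapsto(\mu I+G)^{-1}(v-f(x))$, followed by projection on $\mathbb B_{6R}$. It is a $1/2$-contraction of that ball with fixed point $z$. So $O(\mathfrak L)$ calls compute $z$.

Suppose instead that $\mu\ge\lambda_*$, and that we know $x$ with $D_g(x,z)\le\mu s^2$, where $s\le s_0$. Then $\mathbb B_{\rho s}(x)\subset V$, and (3.1) gives $s^{p-1}\omega(2\rho s)\le\mu$. Thus $h\mapsto g(x+sh)/(\mu s)$ is normalized. Proposition 11, with $G$ rescaled in the same way, replaces $s$ by $s/2$. Repeating this computes $z$ with $O(\mathfrak L\Lambda^{1/\gamma_q})$ calls.

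*Step 2: a resolvent from a guess.* Let $\lambda\ge\lambda_*$ and $z_0=J_\lambda(v)\in\mathbb B_{4R}$. Given $y$ with $\|y-z_0\|\le2R$, we compute $z_0$ with

$$C\mathfrak L^2\Lambda^{1/\gamma_q}\big(1+\|y-z_0\|^2/s_0^2\big)\tag{3.13}$$

calls. Put $\mu_i=2^i\lambda$, and let $z_i$ be the zero of $g_i+G$, where

$$g_i(z)=f(z)+\lambda(z-v)+(\mu_i-\lambda)(z-y).$$

By monotonicity,

$$\|z_i-z_0\|^2+\|z_i-y\|^2\le\|y-z_0\|^2,\qquad D_{g_{i-1}}(z_i,z_{i-1})\le\mu_{i-1}\|z_i-y\|^2.\tag{3.14}$$

In particular, $z_i\in\mathbb B_{6R}$. Begin with the least $i\ge0$ for which $\mu_i\ge2L_0$, and compute $z_i$ by contraction. Let $\tilde z_i$ denote the current approximation. If $i=0$, we are done.

If $i>0$ and $\|\tilde z_i-y\|\le s_0/2$, then (3.14) and the choice of $\zeta$ give $D_{g_{i-1}}(\tilde z_i,z_{i-1})\le\mu_{i-1}s_0^2$. We compute $z_{i-1}$ by the second solver and continue with $i-1$.

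If $i>0$ and $\|\tilde z_i-y\|>s_0/2$, we restart with $y=\tilde z_i$. By (3.14) and the choice of $\zeta$, this decreases $\|y-z_0\|^2$ by at least $s_0^2/10$. Each pass involves $O(\mathfrak L)$ indices, so (3.13) follows.

*Step 3: the outer loop.* Let $x_\lambda$ be the zero of $T+(\lambda/n)I$, and put $\beta=1-1/n$. Then $\|x_\lambda\|\le R$ and $x_\lambda=J_\lambda(\beta x_\lambda)$. We show how to pass from a $2n\zeta$-approximation of $x_{2\lambda}$ to one of $x_\lambda$, for $\lambda\ge\lambda_*$.

Define $a_{-1}=a_0=x_{2\lambda}$, $a_{k+1}=J_\lambda(\beta a_k)$ for $k\ge0$, and $d_k=a_k-a_{k-1}$. Then $\|a_k-x_\lambda\|\le2R\beta^k$. Since $a_0=J_\lambda((1-2/n)a_0)$, we have $\|d_1\|\le R/n$. Firm nonexpansiveness gives

$$\|d_{k+1}\|^2+\|d_{k+1}-\beta d_k\|^2\le\|d_k\|^2\qquad(k\ge1).$$

Consequently,

$$\sum_{k\ge0}\|d_{k+1}-\beta d_k\|^2\le2R^2/n^2\le Cns_0^2.\tag{3.15}$$

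Let $\tilde a_{-1}=\tilde a_0$ be the given approximation. Obtain $\tilde a_{k+1}$ by computing $J_\lambda(\beta\tilde a_k)$ from the guess $\tilde a_k+\beta(\tilde a_k-\tilde a_{k-1})$. By induction, $\|\tilde a_k-a_k\|\le(1+\beta^k)n\zeta$. The error of the guess is at most $\|d_{k+1}-\beta d_k\|+8n\zeta$, so Step 2 applies.

After $O(n\mathfrak L)$ steps, we have a $2n\zeta$-approximation of $x_\lambda$. By (3.13) and (3.15), the cost is $O(n\mathfrak L^3\Lambda^{1/\gamma_q})$.

Start with the least $\lambda=2^i\lambda_*$, $i\ge0$, such that $\lambda/n\ge2L_0$, and compute $x_\lambda$ by contraction. After $O(\mathfrak L)$ halvings of $\lambda$, we have a point $\tilde x$ within $2n\zeta$ of $x_{\lambda_*}$. With $\mu=\varepsilon/(2R)$, output

$$x=(\mu I+G)^{-1}(-f(\tilde x)).$$

Then $\|x-x_{\lambda_*}\|\le4\Theta n\zeta$. The vector $f(x)-f(\tilde x)-\mu x$ belongs to $T(x)$, and its norm is at most $\varepsilon/2+6\Theta^2n\zeta\varepsilon/R\le\varepsilon$.

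The total cost is $O(n\mathfrak L^4\Lambda^{1/\gamma_q})$. We have

$$\Lambda\le1+2LR^{j-1}\varepsilon^{-1}n^{-(3j/2-2)}$$

and $3j/2-2\ge\gamma_q-1$. This gives (3.2). ⊠

**Proof of Theorem 7.** *Step 1: a polynomial chain.* Let $m=N+1$. For $\xi\in\mathbb R^m$, write $s=D\xi$, where $s_i=\xi_i-\xi_{i+1}$ and $\xi_{m+1}=0$. Define $F(\xi)=D^{\mathsf T}\Psi(D\xi)-e_1$, with

$$\Psi_i(s)=s_i^{j-1}\quad(q\ge2),\qquad\Psi_i(s)=s_i\sum_{k\ge i}s_k^2\quad(q=1).$$

The map $F$ is monotone. This is clear for $q\ge2$. For $q=1$, it follows from

$$\langle\nabla\Psi(s)h,h\rangle=\sum_{i\le k}h_i^2s_k^2+\sum_i(s_ih_i)^2+\Big(\sum_is_ih_i\Big)^2.$$

A zero of $F$ is obtained by solving $\Psi_i(s)=1$ for all $i$. For $q\ge2$, its norm is at most $R_0:=m^{3/2}$.

For $q=1$, put $s_i=1/\sigma_i$, where $\sigma_{m+1}=0$ and $\sigma_i>0$ solves $\sigma_i-\sigma_{i+1}=\sigma_i^{-2}$. Then $\sigma_i^3-\sigma_{i+1}^3\ge1$, so $s_i\le(m+1-i)^{-1/3}$. The zero has norm at most $R_0:=\frac32m^{7/6}$.

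In both cases $\sum_iF_i(\xi)=\xi_m^{j-1}-1$. Hence

$$\|F(\xi)\|\ge\tfrac78m^{-1/2}\quad\text{whenever }|\xi_m|\le\tfrac12.\tag{3.16}$$

Write $F(\xi)=A[\xi^{j-1}]-e_1$, where the tensor $A$ has $j-1$ input indices and one output index. The formulas for $\Psi$ show that $\|A\|\le2^j$. They also give the following *chain property*: a nonzero entry of $A$ with some index greater than $k$ has at least $q+1$ input indices greater than or equal to $k$.

*Step 2: a random instance.* Let $d=\dim X$, and let $U=(v_1,\dots,v_m)$ be a uniformly random orthonormal frame. Independently, let $Y$ be a tensor of order $j$ with independent $\mathcal N(0,1/d)$ entries. The usual net argument shows that its operator norm is at most a constant $c_7$, with probability tending to $1$ as $d\to\infty$.

Put $\varepsilon_0=m^{-1/2}/4$ and $\mu=\varepsilon_0/(2R_0)$, and define

$$f(x)=UF(U^{\mathsf T}x)+\mu x+\nu\big(Y[x^{j-1}]+(j-1)c_7\|x\|^{j-2}x\big).$$

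When $\|Y\|\le c_7$, the last term is monotone, so $f$ is $\mu$-strongly monotone. Choose $\nu\in(0,1]$, depending only on $m$ and $q$, so that this term then has norm at most $\varepsilon_0/4$ on $\mathbb B_{4R_0}$.

Without the last term, the zero lies in $\mathbb B_{R_0}$. Hence the zero of $f$ lies in $\mathbb B_{2R_0}$. If $\|f(x)\|\le\varepsilon_0$, then $\|x\|\le4R_0$ and $\|F(U^{\mathsf T}x)\|\le\frac{13}{16}m^{-1/2}$. By (3.16),

$$|\langle v_m,x\rangle|>\|x\|/(8R_0).\tag{3.17}$$

*Step 3: the information available.* Fix the random seed of the method. Extend the method arbitrarily to all possible answers, and regard its output as query number $m$. Let $V_k$ be the span of the first $k$ queries. Let $\Pi_k$ be the orthogonal projection on the span of the elementary tensors having at least $j-1-q$ input factors in $V_k$, with $\Pi_0=0$. Write $A_U=U^{\otimes j}A$.

After query $k$, we reveal $v_k$ and $(\Pi_k-\Pi_{k-1})(A_U+\nu Y)$. Together with the earlier data, these determine the answer to the call. Conditionally on $U$ and the past, the revealed tensor is Gaussian on the range of $\Pi_k-\Pi_{k-1}$. Its mean is $(\Pi_k-\Pi_{k-1})A_U$, and each coordinate has variance $\nu^2/d$. Let $\mathbb P$ be the law of this process.

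Define a second law $\mathbb Q$ by deleting, in the $k$th mean, all entries of $A$ with an index greater than $k$. Put

$$o_k=\max_{i\ge k}\|\operatorname{proj}_{V_k}v_i\|.$$

We have $(q+1)+(j-1-q)>j-1$. So the chain property shows that the two means differ by at most $a\,o_k$ in Frobenius norm, where $a$ depends only on $m$ and $q$.

Set $\epsilon_m=1/(8R_0)$. Choose $\epsilon_{m-1},\dots,\epsilon_1>0$, independently of $d$, so that

$$a^2\nu^{-2}\sum_{l<k}\epsilon_l^2\le\frac{\epsilon_k^2}{4m}\qquad(k\le m).$$

Let $E_k$ be the event that $k$ is the first index with $o_k>\epsilon_k$. Under $\mathbb Q$, the space $V_k$ depends only on $v_1,\dots,v_{k-1}$ and on independent noise. Concentration on the sphere and a union bound give

$$\mathbb Q(E_k)\le2m^2\exp\big(-(d-m)\epsilon_k^2/(2m)\big).$$

Let $\mathcal R$ be the likelihood ratio of $\mathbb P$ to $\mathbb Q$ for the first $k-1$ answers. Each $o_l$ is determined by $U$ and the answers preceding the $l$th. Integrating the Gaussian factors one at a time therefore gives

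$$\mathbb E_{\mathbb Q}\big[\mathcal R^2\mathbf 1_{\{o_l\le\epsilon_l,\ l<k\}}\big]\le\exp\Big(da^2\nu^{-2}\sum_{l<k}\epsilon_l^2\Big)\le\exp\big(d\epsilon_k^2/(4m)\big).$$

By the Cauchy–Schwarz inequality, $\mathbb P(E_k)\to0$ as $d\to\infty$, uniformly over methods and seeds. So (3.17) fails for the output with probability tending to $1$.

By averaging, there is a fixed instance with $\|Y\|\le c_7$ on which the residual exceeds $\varepsilon_0$ with probability at least $0.9$. It satisfies $\|\nabla^kf\|\le CR_0^{j-1-k}$ on $\mathbb B_{16R_0}$. Finally, $\varepsilon_0/R_0^{j-1}\ge cm^{-\gamma_q}$. Rescaling the variable and the values of $f$ proves the theorem. ⊠

**Proof of Corollary 8.** For any $p\ge j-1$, assumption $(\mathcal H2)$ holds with $\omega(t)=M_{p+1}t$. Then (3.1) holds with $n=O(\varepsilon^{-2/(3p+2)})$. Since $p$ is arbitrary, Theorem 6 gives the upper bound. For the lower bound, apply Theorem 7 with $G=0$ and with $L$ so small that its finitely many nonzero derivatives obey the bounds $M_k$. ⊠

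**Remark 12.** If $f$ is a polynomial of degree at most $p$, we may take $\omega=0$ and $n=2$. Theorems 6 and 7 then match up to logarithmic factors. For other maps of finite smoothness, we do not know whether the factor $n^{1/\gamma_q}$ in (3.2) is necessary.

**Remark 13.** These results count evaluations only. The constants come partly from compactness and may be very large, and no bound on arithmetic work is claimed. The proof of Theorem 6 uses monotonicity and evaluations of $f$ outside $\operatorname{dom}G$.
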